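\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Sm}{\mathcal S_m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\delta}
\newcommand{\Db}{\breve D}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Bias-free sieves for profile estimators in index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andresen \cite{A1} bounds the bias that a sieve causes in a profile estimator. We ask when it can be removed, for least squares regression with $d$ linear indices. Call a sieve bias-free if the true index is a stationary point of the population profile for every link. We consider smooth sieves and designs whose density is smooth, rapidly decreasing and positive exactly on a convex set. For $d=1$ the bias-free sieves are precisely the fixed spaces of functions of the population rank of the index. For $d\ge2$ a bias-free sieve of full rank exists if and only if the design belongs to an explicit class, which is strictly larger than the elliptical one.

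In the single-index model this leads to a cosine regression on ranks, whose target is exactly the true index for all large sieve dimensions $m$. Under homoscedastic noise the estimator is efficient and satisfies Wilks' theorem whenever $m\to\infty$ and $m=o(n^{1/4}/\log n)$. Here we assume identifiability, one square integrable derivative of the link, a bounded design with bounded density, and a reverse H\"older inequality for the density of the index. Neither undersmoothing nor continuity of the design density is needed.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62G20. Secondary 62G08, 62H05.

\section{Introduction}
This paper studies when the bias of a sieve profile estimator in an index model can be made to vanish. Let $X\in\R^p$, let $Y$ be square integrable, and suppose that for some $1\le d<p$
\[
\E[Y\mid X]=f(T_{B^*}),\qquad T_B=B^\top X ,
\]
where $B$ ranges over the $p\times d$ matrices of rank $d$ and the link $f$ is unknown. The target is the range of $B^*$. A sieve replaces the class of all links by a finite dimensional space $V_B$. We allow this space to depend on $B$ and on the law of $X$. The profile of the expected least squares contrast is
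\[
Q_V(B)=\max_{g\in V_B}\tfrac12\,\E\big[Y^2-(Y-g(T_B))^2\big].
\]
The sieve profile estimator aims at the maximizer of $Q_V$, and the theory of \cite{AS} describes it around that point.

Two quantities have to be controlled in order to pass to the true index. One is the distance between the two targets. The other is the difference between the curvature of $Q_V$ and the efficient information. In \cite{A1} the corresponding requirements are called $\boldsymbol{(bias)}$ and $\boldsymbol{(bias')}$. They are derived from conditions on the block of the Hessian that couples the retained and the discarded coordinates. For a single index, $m$ wavelets, a Lipschitz design density and a link of Sobolev smoothness $\alpha$, this approach gives efficiency in the window
\begin{equation}\label{window}
n^{1/(2\alpha+1)}\ll m\ll n^{1/5},
\end{equation}
see \cite{A2}. The lower limit is due to the bias. It involves the unknown $\alpha$, and the window is empty unless $\alpha>2$.

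We look for sieves with the following property.
\begin{description}
\item[$\boldsymbol{(bias_0)}$] For every $B^*$ and every square integrable link $f$, the gradient of $Q_V$ vanishes at $B^*$.
\end{description}
Such a sieve is called \emph{bias-free}. One cannot ask in general for a maximum at $B^*$ for every link, since $f$ may be orthogonal to $V_{B^*}$.

Theorem~\ref{main} answers the question for smooth designs and smooth sieves. For one index, bias-free sieves exist under every such design, and all of them are obtained by expanding the link in the rank of the index. For several indices, a bias-free sieve of full rank exists exactly when the $d$-dimensional projections of $X$ are mixtures of uniform laws on nested spheres, whose centres move along one common curve. Theorem~\ref{single} draws the statistical consequences for one index, under conditions that allow a discontinuous design density. The bias is exactly zero from some $m$ on, the lower limit in \eqref{window} becomes $m\to\infty$, and $\alpha=1$ suffices.

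The classical case of a harmless wrong link is due to Brillinger \cite{Br} and Li and Duan \cite{LD}. It requires $\E[X\mid T_{B^*}]$ to be linear, which for all directions means an elliptical design \cite{Ea}. Newey and Ruud \cite{NR} enforce this by reweighting with an estimate of the $p$-variate design density. A recent kernel criterion \cite{XJCC} is stationary at the truth for all bandwidths under Gaussian design. The closest predecessor of our single-index estimator is that of Cavanagh and Sherman \cite{CS}. It maximizes the covariance of the response with the rank of the index, so it is essentially a sieve with one term. It assumes a monotone link and is not efficient in general. Smoothing on the rank scale also appears in the tests of \cite{SZ}. Efficient estimators for a general link go back to \cite{Ic,HHI}. Among results without shape constraints, \cite{KP} needs the least smoothness of the link that we know of, namely two square integrable derivatives, together with smoothness of the conditional mean of $X$ given the index.

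Removing the effect of a nuisance parameter by a change of parametrization is the idea of Cox and Reid \cite{CR}; see \cite{BR} for misspecified nuisance components and \cite{AK} for the geometry of estimating functions. The derivative used in our proofs is the usual projection connection of a family of subspaces, as in \cite{Ka}. The fact that it annihilates the rank is a form of Dupin's theorem on floating bodies.

\section{Main result}
We impose the following condition on the design.
\begin{description}
\item[$\boldsymbol{(X)}$] The density of $X$ is a Schwartz function, and the set where it is positive is convex.
\end{description}
That set may be bounded or unbounded. The density $\rho_B$ of $T_B$ is then smooth in $(B,t)$ and positive exactly on an open convex set $\Omega_B\subset\R^d$. By a \emph{sieve} we mean in this section a family of finite dimensional spaces $V_B\subset L^2(\rho_B)$ with the following regularity.
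\begin{description}
\item[$\boldsymbol{(V)}$] The space $\{g(T_B):g\in V_B\}$ depends only on the range of $B$. Locally in $B$ there is an orthonormal basis $e=(e_k)$ of $V_B$ such that $e_k(B,t)$ is smooth on $\{t\in\Omega_B\}$ and $B\mapsto e_k(B,T_B)$ is continuously differentiable in $L^2$.
\end{description}
The sieve has \emph{full rank} if, for all $B$ and $t\in\Omega_B$, the gradients at $t$ of the functions in $V_B$ span $\R^d$. This holds, for instance, if $V_B$ contains the linear functions or any other system of coordinates on $\Omega_B$.

The designs that matter for $d\ge2$ are the following. We call them \emph{eccentric elliptical}.
\begin{description}
\item[$\boldsymbol{(\mathcal E_d)}$] There are a positive definite matrix $\Sigma$, a number $r_0\in(0,\infty]$, a random variable $R$ with values and full support in $[0,r_0)$, and a smooth even curve $c:(-r_0,r_0)\to\R^p$ with $|\Sigma^{-1/2}c'|<1$, such that
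\begin{equation}\label{ecc}
B^\top X\overset{\mathrm{law}}{=}B^\top c(R)+R\,S\qquad\text{whenever }B^\top\Sigma B=I_d .
\end{equation}
Here $S$ is uniform on the unit sphere of $\R^d$ and independent of $R$.
\end{description}
A constant curve gives the elliptical laws.

\begin{theorem}\label{main}
Assume $\boldsymbol{(X)}$.
\begin{enumerate}
\item[(i)] Let $d=1$ and let $F_B$ be the distribution function of $T_B$. A sieve is bias-free if and only if
\[
V_B=\{g\circ F_B:\ g\in\mathcal S\}
\]
for a space $\mathcal S$ of functions on $(0,1)$ that does not depend on $B$. The spaces $\Sm=\operatorname{span}\{\cos(\pi ku):0\le k\le m\}$ give such sieves.
\item[(ii)] Let $2\le d<p$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a bias-free sieve of full rank.
\item[(b)] There is an increasing sequence of bias-free sieves of full rank whose union is dense in $L^2(\rho_B)$ for every $B$.
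\item[(c)] The design satisfies $\boldsymbol{(\mathcal E_d)}$.
\end{enumerate}
\item[(iii)] For all $2\le d<p$ there are designs that satisfy $\boldsymbol{(X)}$ and $\boldsymbol{(\mathcal E_d)}$ and are not elliptical. If such a design has a centre of symmetry, it is elliptical.
\end{enumerate}
\end{theorem}

\begin{remark}
Under an elliptical design $F_B$ is a fixed function of the standardized index. The linear sieve of \cite{LD} is then a sieve of the form (i). So for one index, ellipticity is needed only if one keeps the original scale of the index.
\end{remark}

\begin{remark}
For several indices, part (ii) covers every smooth construction of full rank, including series in Rosenblatt or optimal transport ranks, and it applies even if the law of $X$ is known. For a symmetric design that satisfies $\boldsymbol{(X)}$ and is not elliptical, each of them is biased for some index and link. Part (ii) concerns stationarity only. We make no claim on global maxima or on estimators for $d\ge2$.
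\end{remark}

\section{Application to the single-index model}
Condition $\boldsymbol{(X)}$ is not assumed in this section. Write $X=(X^{(1)},Z)\in\R\times\R^{p-1}$ and $T_\theta=X^{(1)}+\theta^\top Z$, where $\theta$ lies in a compact set $\Theta$. We observe $n$ independent copies of $(X,Y)$ with
\[
Y=f(T)+\eps,\qquad T=T_{\theta^*},
\]
for an interior point $\theta^*$ of $\Theta$. Let $F_\theta$ be the distribution function of $T_\theta$, and put $U_\theta=F_\theta(T_\theta)$ and $F=F_{\theta^*}$. With $e_0=1$ and $e_k(u)=\sqrt2\cos(\pi ku)$, the sieve of Theorem~\ref{main}(i) has the profile
\[
Q_m(\theta)=\frac12\sum_{k=0}^m\big(\E[Ye_k(U_\theta)]\big)^2 .
\]

The unknown $F_\theta$ is replaced by ranks. Let $R_{\theta,i}$ be the rank of $T_{\theta,i}$, with ties broken by the order of observation, and put $\hat U_{\theta,i}=(R_{\theta,i}-\frac12)/n$. For $m<n$ the functions $e_0,\dots,e_m$ are orthonormal on this grid. Least squares over $\Sm$ therefore has the profile
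\[
\hat Q_m(\theta)=\frac12\sum_{k=0}^m\Big(\frac1n\sum_{i=1}^nY_i\,e_k(\hat U_{\theta,i})\Big)^2 .
\]
Let $\tilde\theta_m$ be any measurable maximizer of $\hat Q_m$ over $\Theta$. In words, one sorts the responses by the index and maximizes the energy in their low cosine frequencies.

We need four conditions.
\begin{description}
\item[$(\mathbf{Cond}_X)$] $X$ is bounded and has a bounded density with respect to $dx^{(1)}\otimes\nu(dz)$ for a finite measure $\nu$. The index $T$ takes values in a compact interval $I$, on which its density $\rho$ is almost everywhere positive, and
\begin{equation}\label{RH}
|A|\int_A\rho^2\le C\Big(\int_A\rho\Big)^2\qquad\text{for all intervals }A\subset I .
\end{equation}
\item[$(\mathbf{Cond}_f)$] $f$ is absolutely continuous and $\int_If'^2<\infty$.
\item[$(\mathbf{Cond}_\eps)$] $\E[\eps\mid X]=0$, and $\E[\eps^2\mid X]$ is bounded.
\item[$\boldsymbol{(\mathcal I)}$] The matrix $\Db^2=\E[f'(T)^2\Cov(Z\mid T)]$ is positive definite, and for $\theta\ne\theta^*$ the variable $f(T)$ is not almost surely a function of $T_\theta$.
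\end{description}
The vector $Z$ may be discrete. If $X$ lives on a convex body with a measurable density between two positive constants, then $(\mathbf{Cond}_X)$ holds, and so does $\boldsymbol{(\mathcal I)}$ for every nonconstant link satisfying $(\mathbf{Cond}_f)$; see Section~\ref{tools}.

Let $\phi=f\circ F^{-1}$, let $\phi_m$ be its projection onto $\Sm$ in $L^2(0,1)$, and let $f_m=\phi_m\circ F$. Define
\[
\psi=f'(T)(Z-\E[Z\mid T]),\qquad \psi_m=f_m'(T)(Z-\E[Z\mid T]),\qquad \Db_m^2=\E[\psi\psi_m^\top].
\]

\begin{theorem}\label{single}
Assume $(\mathbf{Cond}_X)$, $(\mathbf{Cond}_f)$, $(\mathbf{Cond}_\eps)$ and $\boldsymbol{(\mathcal I)}$. There are $m_0$ and $c_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $m\ge m_0$ and $\theta\in\Theta$,
\[
Q_m(\theta)\le Q_m(\theta^*)-c_0|\theta-\theta^*|^2 .
\]
In particular the sieve bias is zero. Uniformly in $m$,
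\[
Q_m(\theta^*+\delta)=Q_m(\theta^*)-\tfrac12\delta^\top\Db_m^2\delta+o(|\delta|^2),
\]
and $\Db_m^2\to\Db^2$ as $m\to\infty$.
\item[(ii)] Let $m=m_n$ be deterministic, with $m\ge m_0$ and $m=o(n^{1/4}/\log n)$. Put $\breve\xi_m=\Db_m^{-1}n^{-1/2}\sum_i\eps_i\psi_m(X_i)$. Then
\begin{align*}
\sqrt n\,\Db_m(\tilde\theta_m-\theta^*)&=\breve\xi_m+o_P(1),\\
2n\big(\hat Q_m(\tilde\theta_m)-\hat Q_m(\theta^*)\big)&=|\breve\xi_m|^2+o_P(1).
\end{align*}
\item[(iii)] If in addition $m\to\infty$, however slowly, and $\E[\eps^2\mid X]=\sigma^2$, then
\[
\sqrt n(\tilde\theta_m-\theta^*)\xrightarrow{w}\mathcal N(0,\sigma^2\Db^{-2}),\qquad
2n\big(\hat Q_m(\tilde\theta_m)-\hat Q_m(\theta^*)\big)\xrightarrow{w}\sigma^2\chi^2_{p-1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The covariance in (iii) is the semiparametric efficiency bound \cite{NS}. It involves $f'$, so the theorem uses no more derivatives than the bound itself. Part (ii) includes constant $m$. The approximation error $f-f_m$ then affects the variance but not the centre of the limit law.
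\end{remark}

\begin{remark}
The number $m_0$ and the remainders depend on the law of $(X,Y)$. We do not claim that the upper limit on $m$ is sharp, and we do not address the numerical maximization of $\hat Q_m$.
\end{remark}

\appendix
\section{Appendix}

\subsection{The conditions and the cited results}\label{tools}
We first check the example given before Theorem~\ref{single}. By Brunn's theorem $\rho$ is comparable to $a^{p-1}$ for a concave $a\ge0$ on $I$. Concavity gives $\sup_Aa^{p-1}\le p|A|^{-1}\int_Aa^{p-1}$, which implies \eqref{RH}. The matrix $\Cov(Z\mid T)$ is almost surely positive definite, so $\Db^2$ is positive definite. For $\theta\neq\theta^*$ the pair $(T,T_\theta)$ has a positive density on an open convex set. If $f(T)$ were a function of $T_\theta$, then $f$ would be locally constant, hence constant.

Besides textbook facts we use four results. Here $P_n$ is the empirical measure of a sample from $P$.
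\begin{description}
\item[(T1)] The isometries of a connected Riemannian manifold form a Lie group that acts smoothly and properly. The zero set of a nonzero Killing field is a closed submanifold whose components have codimension at least two \cite[Chapter II]{Ko}.
\item[(T2)] If a periodic weight $J$ satisfies $\int_AJ\int_AJ^{-1}\le C|A|^2$ for all intervals $A$, then Fourier series converge in $L^2(J)$ \cite{HMW}.
\item[(T3)] Let $\mathcal A$ be a VC class. For square integrable $w$ one has $\E\sup_{A\in\mathcal A}|(P_n-P)w\one_A|\le Cn^{-1/2}\|w\|_{L^2(P)}$ \cite[Theorem 2.14.1]{VW}. With probability tending to one, all $A\in\mathcal A$ satisfy $|(P_n-P)A|\le C\big(\sqrt{P(A)\log n/n}+\log n/n\big)$ \cite[Theorem 5.1]{BBL}.
\item[(T4)] Let $\theta\mapsto M_\theta$ have a square integrable Lipschitz constant and be differentiable in probability at $\theta^*$, with derivative $\dot M$. Then for each $K$ the supremum of $|(P_n-P)(M_{\theta^*+\delta}-M_{\theta^*}-\delta^\top\dot M)|$ over $|\delta|\le Kn^{-1/2}$ is $o_P(1/n)$ \cite[Lemma 19.31]{vdV}.
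\end{description}

\subsection{Proof of Theorem~\ref{main}}
Write $\nabla=(\partial_1,\dots,\partial_d)$ for the gradient in $t$, and $\partial_H$ for the derivative in $B$ in the direction $H\in\R^{p\times d}$. On smooth functions of $(B,t)$ define
\[
\D_H=\partial_H+\E[H^\top X\mid T_B=t]\cdot\nabla .
\]

\begin{lemma}\label{parallel}
At $B=B^*$, with the inner product of $L^2(\rho_B)$,
\begin{equation}\label{gradQ}
\partial_HQ_V=\sum_k\langle f,e_k\rangle\langle f,\D_He_k\rangle .
\end{equation}
The sieve is bias-free if and only if $\D_He=A_H(B)e$ for all $H$ and $B$, with some matrices $A_H(B)$. These matrices are skew-symmetric and smooth in $B$.
\end{lemma}

\begin{proof}
We have $Q_V(B)=\frac12\sum_k\E[f(T_{B^*})e_k(B,T_B)]^2$. The derivative of $e_k(B,T_B)$ in the direction $H$ has conditional expectation $\D_He_k$ given $T_B$. This gives \eqref{gradQ}. Differentiating the orthonormality relations shows that the matrix $\langle e_j,\D_He_k\rangle$ is skew-symmetric. Hence the second $f$ in \eqref{gradQ} may be replaced by its component orthogonal to $V_B$. The components of $f$ in $V_B$ and in $V_B^\perp$ can be chosen independently. So \eqref{gradQ} vanishes for all $f$ if and only if every $\D_He_k$ lies in $V_B$. To see that $A_H$ is smooth, evaluate the identity at finitely many points $t$ at which the vectors $e(B,t)$ form a basis.
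\end{proof}

Fix $B$ and a vector $v$ outside its range. Put $Z=v^\top X$ and consider the matrices $B+vb^\top$, $b\in\R^d$. All of them have rank $d$, and their index is $T_B+bZ$. As functions of $(b,t)$, let $\rho$ be the density of this index and let $\mu$ be the conditional mean of $Z$ given that it equals $t$. Let $W$ and $W_3$ be $\rho$ times the second and third conditional central moments of $Z$. Put $\D_i=\partial_{b_i}+\mu\,\partial_i$.

We call the replacement of $B$ by the matrix $B'$ with $sv$ added to the $i$-th column a \emph{move} in column $i$.

\begin{lemma}\label{moves}
It holds that
\begin{gather}
\D_i\mu=-\rho^{-1}\partial_iW,\qquad \D_iW=-\partial_iW_3-3W\partial_i\mu,\label{euler}\\
K_{ij}:=[\D_i,\D_j]=\rho^{-1}\big(\partial_jW\,\partial_i-\partial_iW\,\partial_j\big).\label{curv}
\end{gather}
The function $W$ is positive on $\Omega_B$, and the sets $\{W\ge w\}$, $w>0$, are compact in $\Omega_B$. Along a move in column $i$, the flow of $\D_i$ is a diffeomorphism $\Phi:\Omega_B\to\Omega_{B'}$. It fixes the coordinates $t_j$, $j\ne i$, and pulls back $\rho_{B'}\,dt$ to $\rho_B\,dt$.
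\end{lemma}

\begin{proof}
Let $q$ be the density of $(T_B,Z)$, evaluated at $(t-bz,z)$. Then $\D_iq=-(z-\mu)\partial_iq$. Apply $\D_i$ to the identities $\int(z-\mu)q\,dz=0$ and $\int(z-\mu)^2q\,dz=W$. This gives \eqref{euler}. Formula \eqref{curv} follows from $[\D_i,\D_j]=(\D_i\mu)\partial_j-(\D_j\mu)\partial_i$.

The conditional law of $Z$ has a density, so $W>0$. Moreover $W\le\int z^2q\,dz$, and the right side is continuous on $\R^d$ and vanishes outside $\Omega_B$ and at infinity. This gives compactness.

Let $F^i(b,t)$ be the integral of $\rho$ over the $i$-th coordinate from $-\infty$ to $t_i$. From $\partial_{b_i}\rho=-\partial_i(\rho\mu)$ we get
\begin{equation}\label{dupin}
\partial_{b_i}F^i=-\rho\mu,\qquad \D_iF^i=0 .
\end{equation}
A move in column $i$ does not change the law of the other coordinates, and the sections of $\Omega_B$ are intervals. So there is a unique diffeomorphism $\Phi$ that preserves those coordinates and the value of $F^i$. It pulls back $\rho_{B'}\,dt$ to $\rho_B\,dt$, and by \eqref{dupin} it is the flow of $\D_i$.
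\end{proof}

\begin{proof}[Proof of (i)]
For $d=1$, \eqref{dupin} says that $\D_vF_B=0$. The admissible vectors $v$ span $\R^p$, so $\D_HF_B=0$ for all $H$. Write $e(B,t)=a(B,F_B(t))$. Then $\D_He=(\partial_Ha)(B,F_B(t))$. By Lemma~\ref{parallel} the sieve is bias-free if and only if $\partial_Ha=A_Ha$. This says that the span of the functions $a_k(B,\cdot)$ is constant on the connected set $\R^p\setminus\{0\}$. The spaces $\Sm$ satisfy $\boldsymbol{(V)}$, because they are invariant under $u\mapsto1-u$ and the derivative of $B\mapsto F_B(B^\top x)$ is locally bounded by $C(1+|x|)$.
\end{proof}

In the next three lemmas $d\ge2$, and $V$ is bias-free and of full rank. Then $\mathsf g_B=\sum_k(de_k)^2$ is a Riemannian metric on $\Omega_B$ that does not depend on the orthonormal basis. Let $G_B$ be the identity component of the group of isometries of $\mathsf g_B$ that preserve the law of $T_B$. By Lemma~\ref{parallel} the map $\Phi$ of a move pulls back an orthonormal basis of $V_{B'}$ to one of $V_B$. So $\Phi$ is an isometry, and it conjugates $G_B$ to $G_{B'}$. A point of $\Omega_B$ is called regular if $\nabla W\ne0$ there.

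\begin{lemma}\label{group}
The group $G_B$ is compact and leaves $W$ invariant. The regular points form a dense connected set, and at each of them the orbit has tangent space $(\nabla W)^\perp$. There are smooth functions $\gamma_i(b)$ with $\D_iW=\gamma_iW$.
\end{lemma}

\begin{proof}
Take a compact subset of $\Omega_B$ of probability greater than $1/2$. It meets its image under every element of $G_B$. By the properness in (T1), $G_B$ is compact. Its orbits are compact submanifolds of the connected noncompact set $\Omega_B$, so their dimension is at most $d-1$.

Write $\D_ie=A_ie$. Then
\[
K_{ij}e=\big(\partial_{b_i}A_j-\partial_{b_j}A_i+A_jA_i-A_iA_j\big)e .
\]
The matrix is skew-symmetric and does not depend on $t$, so $K_{ij}$ is a Killing field. By \eqref{curv}, $\rho K_{ij}$ is divergence free and $K_{ij}$ is tangent to the compact level sets of $W$. Its flow is therefore complete and lies in $G_B$.

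At a regular point the fields $K_{ij}$ span $(\nabla W)^\perp$. By the bound on the dimension this is the tangent space of the orbit. Hence every infinitesimal generator of $G_B$ annihilates $W$, and $W$ is invariant. The critical points of $W$ are zeros of all $K_{ij}$, and $W$ is not constant. By (T1) the regular points form a dense connected set.

Now make a move in column $i$ with the same $v$, and put $\tilde W=W_{B'}\circ\Phi$. This function is $G_B$-invariant. So $\nabla\tilde W=\kappa\nabla W$ at the regular points, with a smooth function $\kappa$. For $j\neq i$ the field $K_{ij}$ is characterized by
\[
(K_{ij}a)\,\rho\,dt=\pm\,da\wedge dW\wedge\bigwedge_{l\ne i,j}dt_l\qquad\text{for all smooth }a,
\]
with a sign that depends only on $i$ and $j$. By Lemma~\ref{moves}, $\Phi$ therefore pulls back the field $K_{ij}$ at $B'$ to $\kappa K_{ij}$. Thus $\kappa K_{ij}$ and $K_{ij}$ are both Killing fields.

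The Lie derivative of $\mathsf g_B$ along $\kappa K_{ij}$ is then the symmetrized product of $d\kappa$ and the one-form dual to $K_{ij}$. It vanishes, so $d\kappa=0$ wherever $K_{ij}\ne0$. At each regular point this applies to some $j\ne i$. Hence $\kappa$ is constant, and so is $\tilde W-\kappa W$. Both $\tilde W$ and $W$ tend to zero outside compact sets, so $\tilde W=\kappa W$. Differentiating in the length $s$ of the move shows that $\D_iW/W$ does not depend on $t$.
\end{proof}

\begin{lemma}\label{ellipsoids}
There are a positive definite matrix $M$ and a smooth $G_B$-invariant map $c_B:\Omega_B\to\R^d$ with the following properties, where $|y|_M^2=y^\top My$. The map $y(t)=t-c_B(t)$ is a diffeomorphism of $\Omega_B$ onto a centred $|\cdot|_M$-ball, possibly all of $\R^d$. The orbits of $G_B$ are the level sets of $r=|y|_M$, and also those of $W$. Further $|dc_B/dr|_M<1$, and the law of $y(T_B)$ is invariant under the rotations of $|\cdot|_M$.
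\end{lemma}

\begin{proof}
Put $k=\mu+\gamma^\top t/3$. By Lemma~\ref{group} and \eqref{euler}, $\nabla W_3=-3W\nabla k$. Taking the exterior derivative in $t$ gives $dW\wedge dk=0$. So $k$ is invariant, and this holds for every $b$. The flow of $\D_i$ conjugates the groups, so $\D_ik$ is invariant too. By \eqref{euler},
\[
\D_ik=-\rho^{-1}\partial_iW+\tfrac13(\partial_{b_i}\gamma)^\top t+\tfrac13\gamma_i\big(k-\tfrac13\gamma^\top t\big).
\]
Consequently
\begin{equation}\label{affine}
\rho^{-1}\nabla W=-Mt+a(t),\qquad M_{ij}=\tfrac19\gamma_i\gamma_j-\tfrac13\partial_{b_i}\gamma_j ,
\end{equation}
with a smooth invariant map $a$. The matrix $M$ does not depend on $t$. It is symmetric because $0=K_{ij}W=(\partial_{b_i}\gamma_j-\partial_{b_j}\gamma_i)W$.

The orbit of a regular point is a compact connected hypersurface on which $a$ is constant. By \eqref{affine} it has the nonvanishing normal $-Mt+a$. So it is a compact component of the regular part of a quadric $\frac12t^\top Mt-a^\top t=\mathrm{const}$. By the classification of real quadrics, $M$ is definite and the orbit is an ellipsoid with centre $c_B=M^{-1}a$. Now \eqref{affine} reads $\nabla W=-\rho My$.

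Let $t_0$ be a critical point of $W$, so that $y(t_0)=0$. The orbits of regular points that tend to $t_0$ are ellipsoids that shrink to $t_0$. The map $c_B$ is constant on each of them, and every direction is tangent to each of them somewhere. Hence $dc_B(t_0)=0$. It follows that $dy(t_0)$ is the identity and that the Hessian of $W$ at $t_0$ is $-\rho M$. Since $W$ attains its maximum, $M$ is positive definite, and all critical points are nondegenerate maxima.

The basins of these maxima under the gradient flow of $W$ are open and disjoint, and they cover the connected set $\Omega_B$. So there is only one critical point. By the gradient flow and the Morse lemma, the other level sets of $W$ are connected. Each of them is therefore a single orbit.

Thus $c_B$ and $r$ are smooth functions of $W\in(0,\max W)$. Denote their derivatives by dots. Differentiating $|t-c_B|_M^2=r^2$ in $t$ and using $\nabla W=-\rho My$ gives
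\[
y^\top M\dot c_B+r\dot r=-1/\rho<0\qquad\text{for all $y$ with }|y|_M=r .
\]
Hence $|\dot c_B|_M<-\dot r$. So $r$ is strictly monotone in $W$, and $y$ is a bijection onto a ball. Its inverse $y\mapsto y+c_B$ is smooth for $y\ne0$. It is smooth at $0$ because $dy(t_0)$ is invertible.

Finally, by \eqref{curv} the fields $K_{ij}$ span the fields $NMy$ with $N$ skew-symmetric. They have the same form in the coordinates $y$, since they annihilate $c_B$. These fields generate the rotations of $|\cdot|_M$, and their flows preserve the law.
\end{proof}

\begin{lemma}\label{patch}
The design satisfies $\boldsymbol{(\mathcal E_d)}$. If it has a centre of symmetry, the curve $c$ can be taken constant.
\end{lemma}

\begin{proof}
For $u\in(0,1)$ let $O_B(u)$ be the orbit that encloses probability $u$. It is an ellipsoid with centre $c_B(u)$ and shape matrix $\Sigma_B(u)=r_B(u)^2M^{-1}$. On it, a linear form $a^\top t$ ranges between $a^\top c_B(u)\pm(a^\top\Sigma_B(u)a)^{1/2}$.

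The map $\Phi$ of a move sends $O_B(u)$ to $O_{B'}(u)$. If the move is not in the first column, it preserves $t_1$. Two matrices with the same first column can be brought to a common one by such moves: replace columns $2,\dots,d$ in turn by a vector outside both current ranges, which exists since $d<p$. So the range of $t_1$ on $O_B(u)$ depends only on $u$ and the first column $\ell$. Write its endpoints as $c(u,\ell)\pm s(u,\ell)^{1/2}$.

By $\boldsymbol{(V)}$ we have $O_{BN}(u)=N^\top O_B(u)$ for invertible $N$. Taking $N$ with first column $a$ gives
\[
c(u,Ba)=a^\top c_B(u),\qquad s(u,Ba)=a^\top\Sigma_B(u)a .
\]
Since $d\ge2$, the function $c(u,\cdot)$ is linear and $s(u,\cdot)$ is a positive definite quadratic form on every plane through the origin. Hence $c(u,\cdot)$ is additive and $s(u,\cdot)$ satisfies the parallelogram law. They are therefore a linear and a quadratic form on $\R^p$.

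The ratio $s(u,\ell)/s(\frac12,\ell)$ is constant on the range of each $B$, so it does not depend on $\ell$. Thus $c(u,\ell)=\ell^\top c(u)$ and $s(u,\ell)=r(u)^2\ell^\top\Sigma\ell$.

Parametrize $c$ by $r$, and let $R=r(u)$ with $u$ uniform. If $B^\top\Sigma B=I_d$, then $M$ is a multiple of the identity, and Lemma~\ref{ellipsoids} gives \eqref{ecc} and $|B^\top c'|<1$. Maximizing over such $B$ gives $|\Sigma^{-1/2}c'|<1$. The curve $B^\top c$ is the restriction of the smooth radial map $y\mapsto t-y$ to a ray. So $c$ extends to a smooth even curve.

If $X$ is symmetric about a point, so are the level sets of $W$. Their centres are then constant.
\end{proof}

This proves that (a) implies (c), and with it the second statement of (iii) once (ii) is complete. Clearly (b) implies (a).

\begin{lemma}
Under $\boldsymbol{(X)}$, (c) implies (b).
\end{lemma}

\begin{proof}
We may take $\Sigma=I_p$. For $B$ with orthonormal columns put $\Psi_B(y)=y+B^\top c(|y|)$ on $\{|y|<r_0\}$. This map is smooth because $c$ is smooth and even. Since $|c'|<1$, it is injective and has positive Jacobian. Its image is an increasing union of open balls, so it is open and convex. Its closure is the support of $T_B$, so the image is $\Omega_B$. By \eqref{ecc}, $y_B=\Psi_B^{-1}(T_B)$ has the law of $RS$ for all such $B$.

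Choose a smooth even function $\chi>0$ on $(-r_0,r_0)$ such that the injective immersion $w(y)=\chi(|y|)(1,y)$ satisfies
\[
|w|+|dw|\le\frac{1-|c'(r)|}{1+|c(r)|},\qquad r=|y| .
\]
Such a function is obtained from a partition of unity. Let $V_B$ consist of the polynomials of degree at most $m$ in $w\circ\Psi_B^{-1}$, where $m\ge1$. For general $B$ pass to $B(B^\top B)^{-1/2}$ and rescale the index accordingly.

The polynomials of degree at most $m$ in $w$ form a space that is invariant under orthogonal maps of $y$. So the sieve depends only on the range of $B$. A fixed basis of this space that is orthonormal for the law of $RS$ gives an orthonormal basis $e$ for every $B$. Differentiating $\Psi_B(y_B)=B^\top X$ in $B$ gives
\[
|\dot y_B|\le \frac{|\dot B|\,|X-c(r)|}{1-|c'(r)|}.
\]
The derivative of $e(B,T_B)$ is thus locally bounded by $C(1+|X|)$, and $\boldsymbol{(V)}$ follows by dominated convergence. The sieves have full rank. Their union is dense because $w$ is bounded and injective.

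It remains to prove stationarity at an orthonormal $B$. Since $Q_V$ depends only on the range, it suffices to turn one column $b_i$ into $b_i\cos s+v\sin s$, where $v$ is a unit vector orthogonal to the range of $B$. Call the resulting matrix $B_s$. The diffeomorphism $\Psi_{B_s}\circ\Psi_B^{-1}$ changes only $t_i$, is increasing in $t_i$, and carries $\rho_B$ to $\rho_{B_s}$. It therefore preserves $F^i$. By \eqref{dupin} its velocity at $s=0$ is $\mu\,\partial_i$. Hence $\D_i\Psi_B^{-1}=0$ and $\D_ie=0$, and \eqref{gradQ} vanishes.
\end{proof}

\begin{lemma}
For $2\le d<p$ there is a design that satisfies $\boldsymbol{(X)}$ and $\boldsymbol{(\mathcal E_d)}$ and has no centre of symmetry.
\end{lemma}

\begin{proof}
Let $R^2\sim\chi^2_d$, so that $RS$ is standard normal. Let $c(r)=\lambda\beta(r)v$, where $v$ is a unit vector, $\lambda>0$ is small, and $\beta\ge0$ is a nonzero smooth even function supported in $1\le|r|\le2$. For $\zeta\in\R^p$ put
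\[
\varphi(\zeta)=\E\Big[\big(e^{i\zeta^\top c(R)}-1\big)\cos\big(RS_1\sqrt{\zeta^\top\zeta}\big)\Big].
\]
For orthonormal $B$, the function $a\mapsto\varphi(Ba)$ is the Fourier transform of the difference between the densities of $B^\top c(R)+RS$ and $RS$. That difference is smooth and supported in a fixed ball. Each of its derivatives is $O(\lambda)$, uniformly in $B$. So $|\varphi(\zeta)|\le C_N\lambda(1+|\zeta|)^{-N}$ for all $N$.

Only $R\le2$ contributes to $\varphi$, so $\varphi$ is entire of exponential type, with a type bounded for $\lambda\le1$. By the Paley--Wiener theorem it is the Fourier transform of a smooth function on $\R^p$ supported in a fixed ball. This function is real, has integral zero and is uniformly $O(\lambda)$. Adding it to the standard normal density gives, for small $\lambda$, a positive Schwartz density that satisfies \eqref{ecc}.

This density is standard normal outside a ball, so the only possible centre of symmetry is the origin. But $\E X=\lambda v\,\E\beta(R)\ne0$.
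\end{proof}

\subsection{Proof of Theorem~\ref{single}}
Put $\delta=\theta-\theta^*$, $h=2|\delta|\sup|Z|$, $U=U_{\theta^*}$ and $J=\rho\circ F^{-1}$. The densities of all $T_\theta$ are bounded by one constant. Let $\|\cdot\|$ be the norm of $L^2(0,1)$. For absolutely continuous $g$ define
\[
\|g\|_J^2=\int_0^1g'^2J=\int_I\big((g\circ F)'\big)^2,\qquad
\tau_g(t)=\int_{t-h}^{t+h}|(g\circ F)'| .
\]
Let $\mathcal H$ be the set of $g$ with $\|g\|_J<\infty$. It contains $\phi$. By Young's inequality,
\begin{equation}\label{young}
\|\tau_g\|_{L^2(dt)}\le2h\|g\|_J .
\end{equation}

\begin{lemma}\label{cosine}
The cosine series of every $g\in\mathcal H$ converges to $g$ in $\|\cdot\|_J$. For $g\in\Sm$,
\[
\|g'\|_\infty\le Cm\|g\|_J,\qquad\|g''\|_\infty\le Cm^2\|g\|_J,\qquad\|g\|_J\le Cm\|g\| .
\]
\end{lemma}

\begin{proof}
For an interval $A\subset I$ we have $\int_{F(A)}J=\int_A\rho^2$, $\int_{F(A)}J^{-1}=|A|$ and $|F(A)|=\int_A\rho$. So \eqref{RH} is the hypothesis of (T2) on $[0,1]$, and it passes to the even periodic extension of $J$. The differentiated cosine series of $g$ is the Fourier series of the odd extension of $g'$. This proves the first claim. The inequalities follow from $\int|g'|\le|I|^{1/2}\|g\|_J$, from $\|g'\|_\infty\le2m\int|g'|$, from Bernstein's inequality and from the boundedness of $J$.
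\end{proof}

In particular $\psi_m\to\psi$ in $L^2$, and $\Db_m^2\to\Db^2$.

\begin{lemma}\label{rankder}
We have $|F^{-1}(U_\theta)-T|\le h$ and $|U_\theta-U_{\theta'}|\le C|\theta-\theta'|$. Put $\dot U=\rho(T)(Z-\E[Z\mid T])$. For every $g\in\mathcal H$,
\begin{equation}\label{diff}
g(U_\theta)-g(U)=g'(U)\,\delta^\top\dot U+o(|\delta|)\qquad\text{in }L^2 .
\end{equation}
\end{lemma}

\begin{proof}
From $|T_\theta-T|\le h/2$ we get $F(T-h)\le U_\theta\le F(T+h)$. This is the first bound. The same argument with $\theta'$ in place of $\theta^*$ gives the second. Let $q$ be the density of $(T,Z)$. Then
\[
U_\theta-U=\int\nu(dz)\int_0^{\delta^\top(Z-z)}q(T+s,z)\,ds .
\]
Replacing $q(T+s,z)$ by $q(T,z)$ gives $\delta^\top\dot U$. The error is at most $C|\delta|$, and its mean absolute value is $o(|\delta|)$ by continuity of translations in $L^1$. This proves \eqref{diff} for smooth $g$. In general $|g(U_\theta)-g(U)|\le\tau_g(T)$. By \eqref{young}, the left side of \eqref{diff} and the linear term have $L^2$ norm at most $C|\delta|\|g\|_J$. So the general case follows from Lemma~\ref{cosine}.
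\end{proof}

Define
\begin{gather*}
L_\theta(u)=\E\big[\phi(U)\big(\one\{U_\theta\le u\}-\one\{U\le u\}\big)\big],\\
\Delta_\theta(g)=\E\big[\phi(U)\big(g(U_\theta)-g(U)\big)\big]=\int_0^1gL_\theta'=-\int_0^1g'L_\theta .
\end{gather*}
For a linear functional $\Lambda$ put $\|\Lambda\|_m^2=\sum_{k\le m}\Lambda(e_k)^2$. Then
\begin{equation}\label{popid}
Q_m(\theta)-Q_m(\theta^*)=\Delta_\theta(\phi_m)+\tfrac12\|\Delta_\theta\|_m^2,\qquad
\|\Delta_\theta\|_m^2\le\|L_\theta'\|^2\le C\int_0^1L_\theta'^2/J .
\end{equation}

\begin{lemma}\label{pop}
The following hold.
\begin{enumerate}
\item[(a)] $|L_\theta(F(t))|\le C|\delta|\,\tau_\phi(t)$ and $|\Delta_\theta(g)|\le C|\delta|^2\|\phi\|_J\|g\|_J$.
\item[(b)] $\Delta_\theta(\phi_m)=-\frac12\delta^\top\Db_m^2\delta+o(|\delta|^2)$, uniformly in $m$.
\item[(c)] $\int L_\theta'^2/J$ is at most $C|\delta|^2$, and it is $o(|\delta|^2)$ as $\delta\to0$.
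\end{enumerate}
\end{lemma}

\begin{proof}
(a) The events $\{U_\theta\le F(t)\}$ and $\{U\le F(t)\}$ have the same probability. So $\phi(U)=f(T)$ may be replaced by $f(T)-f(t)$ in $L_\theta(F(t))$. The two events agree outside the slab $|T-t|\le h$. The slab has probability at most $Ch$, and on it $|f(T)-f(t)|\le\tau_\phi(t)$. This is the first bound. The second follows from \eqref{young}.

(b) Suppose first that $\phi$ and $g$ are smooth. The variables $U_\theta$ and $U$ have the same law, so $\E\int_U^{U_\theta}\phi g'=0$. Hence
\[
\Delta_\theta(g)=-\E\int_U^{U_\theta}\big(\phi(u)-\phi(U)\big)g'(u)\,du
=-\tfrac12\E\big[\phi'(U)g'(U)(\delta^\top\dot U)^2\big]+o(|\delta|^2).
\]
The left side and the main term on the right are bilinear in $(\phi,g)$ and bounded by $C|\delta|^2\|\phi\|_J\|g\|_J$. So the expansion holds on $\mathcal H$, uniformly on $\|\cdot\|_J$-compact sets. By Lemma~\ref{cosine} the functions $\phi_m$ and $\phi$ form such a set.

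(c) We have $L_\theta'(u)=-\E[\phi(U_\theta)-\phi(U)\mid U_\theta=u]$. By \eqref{diff},
\[
\|L_\theta'\|\le|\delta|\,\big\|\E[\psi\mid T_\theta]\big\|_{L^2}+o(|\delta|).
\]
By continuity of translations in $L^1$ and by $\E[\psi\mid T]=0$,
\[
\E\big|\E[\psi\mid T_\theta]\big|=\int\Big|\int(\psi q)(t-\delta^\top z,z)\,\nu(dz)\Big|\,dt\to0 .
\]
The squares of these conditional expectations are uniformly integrable, so the convergence also holds in $L^2$. Since $\rho>0$ almost everywhere, $L_\theta'(F(t))/|\delta|$ tends to zero in Lebesgue measure on $I$. It is bounded by $\tau_\phi(t)/|\delta|$, and hence by a multiple of the Hardy--Littlewood maximal function of $f'$, which is square integrable. As $\int L_\theta'^2/J=\int_IL_\theta'(F(t))^2dt$, dominated convergence gives (c).
\end{proof}

\begin{proof}[Proof of (i)]
The expansion follows from \eqref{popid} and Lemma~\ref{pop}. Since $\Db_m^2\to\Db^2$, it gives the inequality for all large $m$ on a fixed neighbourhood of $\theta^*$.

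Outside that neighbourhood we use
\[
Q_m(\theta)\le Q_\infty(\theta):=\tfrac12\E\big[\E[f(T)\mid T_\theta]^2\big]=\tfrac12\int a_\theta^2/\rho_\theta .
\]
Here $\rho_\theta$ is the density of $T_\theta$, and $a_\theta(t)=\int(fq)(t-\delta^\top z,z)\nu(dz)$. Both are continuous in $\theta$ as elements of $L^1$. The function $a^2/\rho$ is Lipschitz on the cone $|a|\le\|f\|_\infty\rho$, so $Q_\infty$ is continuous. By $\boldsymbol{(\mathcal I)}$ and compactness, its supremum outside the neighbourhood is smaller than $Q_\infty(\theta^*)$. Since $Q_m(\theta^*)\to Q_\infty(\theta^*)$ and $\Theta$ is bounded, the claim follows.
\end{proof}

We turn to the sample and assume $m=o(n^{1/4}/\log n)$. Put
\[
\db=|\delta|+n^{-1/2},\qquad\omega=\sqrt{\db\log n/n},\qquad u_r=(r-\tfrac12)/n .
\]
We omit the index $\theta^*$. All stochastic order symbols below are uniform in $\theta\in\Theta$.

By (T3) we may work on an event that depends only on the $X_i$, has probability arbitrarily close to one for large $n$, and has two properties. First, $|(P_n-P)A|\le Cn^{-1/2}$ for all half-spaces $A$. Second, the relative bound of (T3) holds for all intersections of three half-spaces. For those of probability at most $C\db$, this bound is $C\omega$. Almost surely no more than $p$ of the $T_{\theta,i}$ share a value, whatever $\theta$ is. It follows that
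\begin{equation}\label{ranks}
|\hat U_{\theta,i}-U_{\theta,i}|\le Cn^{-1/2},\qquad
\big|(\hat U_{\theta,i}-\hat U_i)-(U_{\theta,i}-U_i)\big|\le C\omega .
\end{equation}
We split the sample version of $\Delta_\theta$ into signal and noise:
\[
\hat\Delta_\theta(g)=P_n\big[f(T)\big(g(\hat U_\theta)-g(\hat U)\big)\big],\qquad
N_\theta(g)=P_n\big[\eps\big(g(\hat U_\theta)-g(\hat U)\big)\big].
\]

\begin{lemma}\label{signal}
Uniformly in $g\in\Sm$, $\hat\Delta_\theta(g)-\Delta_\theta(g)=o_P(\db^2)\|g\|_J$. Moreover $\|\hat\Delta_\theta-\Delta_\theta\|_m=o_P(\db)$.
\end{lemma}

\begin{proof}
For $1\le r\le n$ put $A_\theta=\{i:R_{\theta,i}\le r\}$ and $\hat L_r=P_n[f(T)(\one_{A_\theta}-\one_{A})]$. Summation by parts gives
\begin{equation}\label{parts}
\hat\Delta_\theta(g)=-\sum_{r=1}^n\big(g(u_{r+1})-g(u_r)\big)\hat L_r .
\end{equation}
Let $t=T_{(r)}$ be the $r$-th order statistic. We claim that
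\begin{equation}\label{claim}
|\hat L_r-L_\theta(F(t))|\le C\omega\,\tau_\phi(t).
\end{equation}
The half-spaces $H_\theta=\{U_\theta\le F(t)\}$ and $H=\{T\le t\}$ have the same probability. The sets $A_\theta$ and $A$ have the same size, and $A$ is the trace of $H$ on the sample. So we may replace $f$ by $f-f(t)$ in both terms of \eqref{claim}. All four sets agree outside the slab $|T-t|\le h$. For $A_\theta$ this holds because the order statistics of $T_\theta$ and $T$ differ by at most $h/2$.

The relative bound gives $|P_nH_\theta-P_nH|\le C\omega$. The set $A_\theta$ and the trace of $H_\theta$ are nested, so they differ in at most $Cn\omega$ points. Replacing $A_\theta$ by $H_\theta$ therefore costs $C\omega\tau_\phi(t)$. On the slab,
\[
f(T)-f(t)=\int_{t-h}^{t+h}f'(s)\big(\one\{T>s\}-\one\{t>s\}\big)\,ds ,
\]
where $f'=0$ outside $I$. Applying the relative bound for each $s$ shows that replacing $P_n$ by $P$ also costs $C\omega\tau_\phi(t)$. This proves \eqref{claim}.

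Let $\|g\|_J\le1$. By Fubini's theorem $P_n\tau_\phi(T)\le C\db$. Lemma~\ref{pop}(a) then gives $P_n|L_\theta(U)|\le C\db^2$, and likewise $\int|L_\theta|\le C\db^2$. By Lemma~\ref{cosine} and \eqref{ranks}, the quantity $n(g(u_{r+1})-g(u_r))$ is $O(m)$ and equals $g'(F(T_{(r)}))+O(m^2n^{-1/2})$. Inserting \eqref{claim} into \eqref{parts} gives
\[
\hat\Delta_\theta(g)=-P_n[g'(U)L_\theta(U)]+O\big(m\omega\db+m^2n^{-1/2}\db^2\big).
\]
The remainder is $o(\db^2)$, since $\omega\le\db\,n^{-1/4}\sqrt{\log n}$. Integration by parts gives
\[
\big|(P_n-P)[g'(U)L_\theta(U)]\big|\le\frac{C}{\sqrt n}\int|(g'L_\theta)'|
\le\frac C{\sqrt n}\Big(m^2\db^2+\Big(\int L_\theta'^2/J\Big)^{1/2}\Big).
\]
By Lemma~\ref{pop}(c) this is $o(\db^2)$; treat $|\delta|\le n^{-1/4}$ and $|\delta|>n^{-1/4}$ separately. This is the first assertion.

If $m\db\le1$, the second assertion follows from the first and from $\|g\|_J\le Cm\|g\|$. Let $m\db>1$. The functions $L_\theta$ are uniformly Lipschitz and vanish at $0$ and $1$. So \eqref{claim} and \eqref{ranks} give $|\hat L_r-L_\theta(u)|\le C\sqrt{\log n/n}$ for $u\in[u_r,u_{r+1}]\cap[0,1]$ and $0\le r\le n$, with $\hat L_0=0$. By \eqref{parts},
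\[
\|\hat\Delta_\theta-\Delta_\theta\|_m\le Cm\sqrt{\log n/n}\le Cm^2\db\sqrt{\log n/n}=o(\db).\qedhere
\]
\end{proof}

\begin{lemma}\label{noise}
We have $\|N_\theta\|_m=O_P\big(m^{3/2}\db\sqrt{\log n/n}\big)$ and $N_\theta(\phi_m)=\delta^\top P_n[\eps\psi_m]+o_P(\db^2)$.
\end{lemma}

\begin{proof}
Consider a set of vectors $a\in[-1,1]^n$ that is determined by the $X_i$ and has an $n^{-1}$-net of polynomial size in the maximum norm. Symmetrization given the $X_i$ and the maximal inequality for finitely many Rademacher sums show that
\begin{equation}\label{finite}
\sup_a\Big|\frac1n\sum_i\eps_ia_i\Big|=O_P\big(\sqrt{\log n/n}\big).
\end{equation}
The rank vector is constant on each face of an arrangement of at most $n^2$ hyperplanes in $\R^{p-1}$. So it takes polynomially many values. On each face, the two families below are Lipschitz in $\theta$ with polynomial constants, so \eqref{finite} applies to them after scaling.

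The first family consists of the vectors $(e_k(\hat U_\theta)-e_k(\hat U))/(m\db)$ with $k\le m$. They are bounded by \eqref{ranks}. This gives the first assertion. The second family is
\[
\db^{-2}\big\{\phi_m(\hat U_\theta)-\phi_m(\hat U)-\phi_m'(U)(U_\theta-U)\big\}.
\]
By Taylor's formula, \eqref{ranks} and Lemma~\ref{cosine}, it is bounded by
\[
C(m^2+m\omega/\db^2)\le C\big(m^2+mn^{1/4}\sqrt{\log n}\big)=o\big(\sqrt{n/\log n}\big).
\]
So it contributes $o_P(\db^2)$ to $N_\theta(\phi_m)$. Since $\phi_m'(U)\dot U=\psi_m$, it remains to show that $E_\theta(\phi_m)=o_P(\db^2)$, where
\[
E_\theta(g)=P_n\big[\eps g'(U)(U_\theta-U-\delta^\top\dot U)\big].
\]

Fix $r>0$ and $g\in\Sm$. In this paragraph take $h=2r\sup|Z|$ and put $w(t)=F(t+h)-F(t-h)$. Given $(X,\eps)$, draw $X'$ from the design law restricted to the slab $|T'-T|\le h$. For $|\delta|\le r$,
\[
U_\theta-U=w(T)\,\E\big[\one\{T_\theta'\le T_\theta\}-\one\{T'\le T\}\mid X,\eps\big].
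\]
These are indicators of half-spaces in $X'-X$. Also $|g'(U)|w(T)\le\tau_g(T)+\|g''\|_\infty w(T)^2$. Jensen's inequality, (T3) and \eqref{young} give
\[
\E\sup_{|\delta|\le r}|E_\theta(g)|\le Cn^{-1/2}(r+m^2r^2)\|g\|_J ,
\]
where the term $\delta^\top\dot U$ is bounded through its variance. Sum this over the $O(\log n)$ dyadic shells between $n^{-1/2}$ and the diameter of $\Theta$. For $K\ge1$ we obtain
\begin{equation}\label{peel}
\E\sup_\theta\frac{|E_\theta(g)|}{\db^2}\le C\|g\|_J,\qquad
\E\sup_{|\delta|\ge Kn^{-1/2}}\frac{|E_\theta(g)|}{\db^2}\le C\big(K^{-1}+o(1)\big)\|g\|_J .
\end{equation}

Now fix $l$ and write $\phi_m=\phi_{m\wedge l}+(\phi_m-\phi_{m\wedge l})$. The first summand is one of finitely many smooth functions. For it, (T4), Lemma~\ref{rankder} and the second bound in \eqref{peel} give $E_\theta=o_P(\db^2)$. For the second summand the first bound in \eqref{peel} is at most $C\sup_{j\ge l}\|\phi_j-\phi_l\|_J$. This tends to zero as $l\to\infty$.
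\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Let $\hat g=\sum_{k\le m}P_n[Ye_k(\hat U)]\,e_k$ be the fit at $\theta^*$. The $k$-th coefficient of $\hat g-\phi_m$ is
\[
P_n[\eps e_k(\hat U)]+\frac1n\sum_r\big(\phi(U_{(r)})-\phi(u_r)\big)e_k(u_r)+\Big(\frac1n\sum_r\phi(u_r)e_k(u_r)-\int_0^1\phi e_k\Big).
\]
The first term has second moment at most $C/n$. Since $\phi$ has bounded variation, the second is $O(n^{-1/2})$ by \eqref{ranks}, and the third is $O(m/n)$. Hence $\|\hat g-\phi_m\|=O_P(\sqrt{m/n})$ and $\|\hat g-\phi_m\|_J=o_P(1)$.

As in \eqref{popid},
\[
\hat Q_m(\theta)-\hat Q_m(\theta^*)=\hat\Delta_\theta(\hat g)+N_\theta(\hat g)+\tfrac12\|\hat\Delta_\theta+N_\theta\|_m^2 .
\]
Lemmas~\ref{signal} and \ref{pop}(a) give $\hat\Delta_\theta(\hat g)=\Delta_\theta(\phi_m)+o_P(\db^2)$. Lemma~\ref{noise} gives
\[
|N_\theta(\hat g-\phi_m)|\le\|\hat g-\phi_m\|\,\|N_\theta\|_m=O_P\big(m^2\sqrt{\log n/n}\big)\,n^{-1/2}\db=o_P(\db^2).
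\]
Since $\|\Delta_\theta\|_m\le C|\delta|$, the quadratic term equals $\frac12\|\Delta_\theta\|_m^2+o_P(\db^2)$. Altogether, uniformly on $\Theta$,
\[
\hat Q_m(\theta)-\hat Q_m(\theta^*)=Q_m(\theta)-Q_m(\theta^*)+\delta^\top P_n[\eps\psi_m]+o_P\big(|\delta|^2+n^{-1}\big).
\]
We have $P_n[\eps\psi_m]=O_P(n^{-1/2})$. So the inequality in (i) gives $\tilde\theta_m-\theta^*=O_P(n^{-1/2})$. For $\delta=O_P(n^{-1/2})$ the expansion in (i) turns the last display into
\[
2n\big(\hat Q_m(\theta)-\hat Q_m(\theta^*)\big)=|\breve\xi_m|^2-\big|\sqrt n\,\Db_m\delta-\breve\xi_m\big|^2+o_P(1).
\]
Compare $\tilde\theta_m$ with $\theta^*+n^{-1/2}\Db_m^{-1}\breve\xi_m$, which lies in $\Theta$ with probability tending to one. This proves (ii).

If $m\to\infty$, then $\breve\xi_m=\Db^{-1}n^{-1/2}\sum_i\eps_i\psi(X_i)+o_P(1)$. The central limit theorem gives (iii).
\end{proof}

\begin{thebibliography}{99}
\small
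\bibitem{AK} S.~Amari and M.~Kawanabe. Information geometry of estimating functions in semi-parametric statistical models. \emph{Bernoulli} 3 (1997), 29--54.
\bibitem{A1} A.~Andresen. A result on the bias of sieve profile estimators. arXiv:1406.4045 (2014).
\bibitem{A2} A.~Andresen. Finite sample analysis of profile M-estimation in the single index model. arXiv:1406.4052 (2014).
\bibitem{AS} A.~Andresen and V.~Spokoiny. Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} 8 (2014), 3077--3125.
\bibitem{BR} H.~S. Battey and N.~Reid. On the role of parameterization in models with a misspecified nuisance component. \emph{Proc. Natl. Acad. Sci. USA} 121 (2024).
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.
\bibitem{Br} D.~R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 1983, 97--114.
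\bibitem{CS} C.~Cavanagh and R.~P. Sherman. Rank estimators for monotonic index models. \emph{J. Econometrics} 84 (1998), 351--381.
\bibitem{CR} D.~R. Cox and N.~Reid. Parameter orthogonality and approximate conditional inference. \emph{J. Roy. Statist. Soc. B} 49 (1987), 1--39.
\bibitem{Ea} M.~L. Eaton. A characterization of spherical distributions. \emph{J. Multivariate Anal.} 20 (1986), 272--276.
\bibitem{HHI} W.~H\"ardle, P.~Hall and H.~Ichimura. Optimal smoothing in single-index models. \emph{Ann. Statist.} 21 (1993), 157--178.
\bibitem{HMW} R.~Hunt, B.~Muckenhoupt and R.~Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176 (1973), 227--251.
\bibitem{Ic} H.~Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58 (1993), 71--120.
\bibitem{Ka} T.~Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan} 5 (1950), 435--439.
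\bibitem{Ko} S.~Kobayashi. \emph{Transformation Groups in Differential Geometry}. Springer, 1972.
\bibitem{KP} A.~K. Kuchibhotla and R.~K. Patra. Efficient estimation in single index models through smoothing splines. \emph{Bernoulli} 26 (2020), 1587--1618.
\bibitem{LD} K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{Ann. Statist.} 17 (1989), 1009--1052.
\bibitem{NR} W.~K. Newey and P.~A. Ruud. Density weighted linear least squares. In \emph{Identification and Inference for Econometric Models}, Cambridge University Press, 2005.
\bibitem{NS} W.~K. Newey and T.~M. Stoker. Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61 (1993), 1199--1223.
\bibitem{SZ} W.~Stute and L.-X. Zhu. Nonparametric checks for single-index models. \emph{Ann. Statist.} 33 (2005), 1048--1083.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
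\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{XJCC} J.~Xu, Y.~Jia, Y.~Chen and X.~Chen. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384 (2026).
\end{thebibliography}

\end{document}
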